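\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}

\title{A Trichotomy for Nash Equilibria in Perturbed\\ Normal-Form Games With Vectorial Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective normal-form game, a player may maximise the expected utility of her payoff vector (ESR) or the utility of her expected payoff vector (SER). Under SER, Nash equilibria can fail to exist. R\"opke, Roijers, Now\'e and R\u{a}dulescu asked for algorithms that compute mixed strategy equilibria for general utility functions. We determine when this can be done efficiently on slightly perturbed games. Fix $n\ge2$ players, $d\ge2$ objectives and, for each player, a criterion and a continuous, monotone, semialgebraic utility function. Each player has her own payoff table. We divide players into \emph{flexible} and \emph{rigid} ones. ESR players are flexible, and an SER player whose utility is differentiable with nonvanishing gradient is flexible exactly when it is quasiconcave on some open ball. We prove that a generic game has finitely many equilibria, in which rigid players use fewer than $d$ actions, and we obtain a trichotomy. If at most one player is flexible, a polynomial-time algorithm lists all exact equilibria, with overwhelming probability over a random perturbation with polynomially many bits. If all SER utilities are quasiconcave, equilibria exist but finding one is PPAD-hard. In every other case, deciding existence is NP-hard. Both hardness results survive arbitrary perturbations of some inverse polynomial size. Finally, if no utility is affine on an open ball, then in a generic game every equilibrium shared by the two criteria is pure.
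\end{abstract}

\noindent\textbf{Keywords:} Game theory, Nash equilibria, Multi-objective, Smoothed analysis

\section{Introduction}
Every finite game with scalar payoffs has a Nash equilibrium \cite{nash}. Finding one is PPAD-hard, and it stays hard when the payoffs are slightly perturbed \cite{cdt}. Many interactions, however, produce several payoffs at once. A delivery firm that picks a route, for instance, cares about time, fuel and reliability, each of which depends on the routes of its competitors. Multi-Objective Normal-Form Games (MONFGs) describe such interactions through payoff vectors \cite{blackwell,shapley}.

In the utility-based approach, a player ranks vectors with a utility function \cite{roijers}. Applying it before the expectation gives the Expected Scalarised Returns (ESR) criterion, and applying it afterwards gives the Scalarised Expected Returns (SER) criterion. Under SER there may be no equilibrium \cite{radulescu}. R\"opke et al.\ \cite{ropke} showed that continuous quasiconcave utilities restore existence. For quasiconvex utilities, they showed that both criteria have the same pure strategy equilibria, as does every \emph{blended setting} in which the criterion varies between players, and they gave an algorithm that lists these equilibria. They left open how to handle other utility functions and mixed strategies. They also singled out, as most desirable, equilibria that do not depend on who uses which criterion.

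We address both points for typical games, meaning games whose payoffs are generic or carry a little noise. Two extremes were understood. Linear utilities give the hard scalar problem. For certain risk-averse players, who dislike randomising, almost all games have only pure equilibria \cite{fiat,brautbar}. A general utility function lies in between, since it can favour mixing in some regions and directions and penalise it in others. It turns out that a single geometric property, which we call flexibility, decides whether such a player contributes to hardness.

Throughout, the numbers $n\ge2$ of players and $d\ge2$ of objectives are fixed, as is each player's criterion. The utility functions are fixed, continuous, monotone and semialgebraic, and they may have kinks. The payoffs of different players vary independently. Under these assumptions, our contributions are the following.
\begin{enumerate}
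\item We prove that a generic game has finitely many equilibria, and that a player who is not flexible uses at most $d-1$ actions in each of them (Theorem~\ref{th:generic}).
\item We prove that, when no utility is affine on an open ball, a generic game has only pure equilibria in common between ESR and SER (Theorem~\ref{th:shared}).
\item We give a polynomial-time algorithm for settings with at most one flexible player. After a random perturbation of any magnitude with polynomially many bits, it lists all pure and mixed equilibria, except with exponentially small probability (Theorem~\ref{th:algorithm}).
\item We prove that deciding existence is NP-hard whenever two players are flexible and some SER utility is not quasiconcave, even under adversarial perturbations of inverse polynomial size (Theorem~\ref{th:np}).
\item In the one remaining case all SER utilities are quasiconcave, and the PPAD-hardness of scalar games carries over. This completes a trichotomy that covers every blended setting (Theorem~\ref{th:main}).
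\end{enumerate}

\section{Background}
This section fixes the model and states the facts from real algebraic geometry that we use. We write $\one$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Inequalities between vectors are coordinatewise.

\subsection{Multi-Objective Normal-Form Games}
Let $n,d\ge2$, and let $D\subseteq\R^d$ be nonempty, open and convex. Typical choices are $\R^d$ and the positive orthant.

\begin{definition}[Multi-objective normal-form game]
An MONFG consists of a finite action set $A_i$ and a payoff function $\bm p_i:\mathcal A\to D$ for each player $i=1,\dots,n$, where $\mathcal A=A_1\times\dots\times A_n$.
\end{definition}

A mixed strategy $s_i$ is a distribution on $A_i$, and its \emph{support} is the set of actions with positive probability. Functions on $\mathcal A$ extend to profiles $s=(s_i,s_{-i})$ by taking expectations. The games with given action sets form an open subset of $\R^M$, where $M=nd|\mathcal A|$.

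\subsection{Utility-Based Approach}
A function $u:D\to\R$ is \emph{admissible} if it has the following three properties.
\begin{itemize}
\item It is continuous.
\item It is monotone: $u(\bm z')>u(\bm z)$ whenever $\bm z'$ exceeds $\bm z$ in every coordinate.
\item It is semialgebraic: its graph is a Boolean combination of polynomial inequalities with rational coefficients.
\end{itemize}
The first two properties give $u(\bm z')\ge u(\bm z)$ for $\bm z'\ge\bm z$. The third allows any formula built from rational constants, arithmetic, roots, minima and maxima.

A \emph{setting} specifies $n$, $d$, $D$ and, for each player, an admissible $u_i$ and a criterion. An SER player maximises $u_i(\mathbb E[\bm p_i])$ and an ESR player maximises $\mathbb E[u_i(\bm p_i)]$. The setting is fixed and only the game is the input, so constants and exponents may depend on the setting.

To treat both criteria at once, we give player $i$ an \emph{effective payoff} $\bm q_i:\mathcal A\to D_i\subseteq\R^{d_i}$ and an \emph{effective utility} $\hat u_i:D_i\to\R$:
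\[
(d_i,D_i,\bm q_i,\hat u_i)=
\begin{cases}
(d,\;D,\;\bm p_i,\;u_i)&\text{under SER},\\
(1,\;u_i(D),\;u_i\circ\bm p_i,\;\mathrm{id})&\text{under ESR}.
\end{cases}
\]
Note that $u_i(D)$ is an open interval. Our lemmas about a single admissible function also hold for $d=1$, so they apply to every $\hat u_i$.

\begin{definition}[Nash equilibrium]
A profile $s$ is a Nash equilibrium if $\hat u_i(\bm q_i(s))\ge\hat u_i(\bm q_i(s_i',s_{-i}))$ for each player $i$ and each mixed strategy $s_i'$.
\end{definition}

\subsection{Semialgebraic Sets and Generic Games}
A set defined from semialgebraic sets by a first-order formula is again semialgebraic. We use the following standard facts \cite{bcr,dries,bpr}.
\begin{description}
\item[(S1)] A semialgebraic set is a finite union of semialgebraic $C^1$ manifolds, and its dimension is the largest of theirs. In $\R^m$, it has dimension below $m$ exactly when it has empty interior, or equivalently measure zero. A semialgebraic function on an open set is $C^1$ outside a relatively closed semialgebraic set of lower dimension.
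\item[(S2)] Let $X\to Y$ be a semialgebraic surjection. If all fibres have dimension at most $e$, then $\dim X\le\dim Y+e$. If all have dimension at least $e$, then $\dim X\ge\dim Y+e$.
\item[(S3)] For a set defined with rational coefficients, the manifolds in (S1) can be chosen so that points with algebraic coordinates are dense in each.
\item[(S4)] A formula of length $L$, with bounded degree and boundedly many quantifier blocks, has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $2^{L^{O(1)}}$.
\item[(S5)] Consider a quantifier-free formula of bounded degree in boundedly many variables. Its solution set has polynomially many connected components. If the coefficients are rational, one can compute in polynomial time a finite set of solutions, as algebraic numbers, that meets every component.
\end{description}

A statement holds for \emph{generic} games if, for every choice of action sets, the games that violate it lie in a semialgebraic set of dimension below $M$. It then holds almost surely under any distribution of games that has a density.

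\subsection{Perturbed Games}
A \emph{$\sigma$-perturbation} of a game changes each of its $M$ coordinates by at most $\sigma$. We only consider rational $\sigma>0$ for which all perturbed payoffs stay in $D$. A \emph{random $(\sigma,b)$-perturbation} adds to each coordinate an independent uniform element of $\{\sigma j/2^b: j\in\mathbb Z,\ |j|\le2^b\}$.

\begin{definition}[Robust hardness]
A problem about games is \emph{robustly} NP-hard, or PPAD-hard, if there is a polynomial-time hardness reduction of the following kind. It outputs a rational game with payoffs in a fixed compact subset of $D$ and a number $\sigma\ge M^{-O(1)}$, and it remains correct when the game is replaced by any $\sigma$-perturbation.
\end{definition}

Let $b$ be any fixed polynomial in $M$. Suppose that a polynomial-time algorithm solved a robustly hard problem with probability $2/3$ on random $(\sigma,b)$-perturbations of every game. Composing it with the reduction would solve all problems in NP, respectively PPAD, in randomised polynomial time.

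\section{Flexible and Rigid Players}
In this section we introduce the property that governs our classification. The vectors over which a player mixes in a best response lie in a common hyperplane. If they span it, her expected payoff is a local maximum of her utility on that hyperplane. We measure how many such local maxima there are.

\begin{definition}[Flexible and rigid players]
A \emph{contact} of an admissible $u$ is a pair $(\bm z,\bm w)\in D\times\R^d$ with $\bm w\cdot\one=1$ such that $\bm z$ is a local maximum, not necessarily strict, of $u$ on the hyperplane $\bm z+\bm w^\perp$. Let $C(u)$ be the semialgebraic set of contacts. Player $i$ is \emph{flexible} if $\dim C(\hat u_i)\ge d_i$, and \emph{rigid} otherwise.
\end{definition}

An ESR player has $C(\hat u_i)=D_i\times\{1\}$ and is therefore flexible. To interpret the definition under SER, we first show that a failure of quasiconcavity is visible at arbitrarily small scales. Recall that $u$ is quasiconcave on a convex set if, on each segment in that set, its minimum is attained at an endpoint.

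\begin{lemma}\label{lem:valley}
Let an admissible $u$ fail to be quasiconcave on an open convex set $B\subseteq D$. Then there are $\bm z\in B$ and $\bm g\in\R^d$ with $u(\bm z+t\bm g)>u(\bm z)$ for all sufficiently small $t\ne0$.
\end{lemma}
\begin{proof}
Take $\bm x,\bm y\in B$ such that $u$ is smaller somewhere on $[\bm x,\bm y]$ than at both endpoints. For small $\varepsilon>0$, the arc $\bm c(t)=(1-t)\bm x+t\bm y+\varepsilon t(1-t)\one$, $t\in[0,1]$, lies in $B$, and $u\circ\bm c$ has an interior minimiser $t_0$. Put $\bm z=\bm c(t_0)$ and $\bm g=\bm c'(t_0)$. Then $\bm z+t\bm g=\bm c(t_0+t)+\varepsilon t^2\one$, so $u(\bm z+t\bm g)>u(\bm c(t_0+t))\ge u(\bm z)$.
\end{proof}

\begin{lemma}\label{lem:flexible}
An SER player whose utility $u$ is quasiconcave on some open ball is flexible. If $u$ is differentiable with nowhere vanishing gradient, the converse holds too.
\end{lemma}
\begin{proof}
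Let $u$ be quasiconcave on an open ball $B$, and let $\bm z\in B$. The set $U=\{\bm z'\in B:u(\bm z')>u(\bm z)\}$ is open and convex, omits $\bm z$, and contains $\bm z+t\one$ for small $t>0$. Separation gives $\bm w$ with $\bm w\cdot(\bm z'-\bm z)>0$ on $U$, and we may scale it so that $\bm w\cdot\one=1$. Then $(\bm z,\bm w)$ is a contact. The projection of $C(u)$ thus contains $B$.

For the converse, at any contact $\nabla u(\bm z)$ is a nonzero multiple of $\bm w$. The projection $(\bm z,\bm w)\mapsto\bm z$ is therefore injective on $C(u)$, and by flexibility its image contains an open ball $B$. If $u$ were not quasiconcave on $B$, the pair $\bm z,\bm g$ from Lemma~\ref{lem:valley} would satisfy $\nabla u(\bm z)\cdot\bm g=0$. This contradicts the existence of a contact at $\bm z$.
\end{proof}

\begin{example}\label{ex:rigid}
Let $D$ be the positive orthant and consider SER players. A strictly quasiconvex utility, such as $\sum_jz_j^2$, has no contacts and gives a rigid player. One convex direction is already enough. The function
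\[
u(\bm z)=z_1^2+z_2+\sqrt{z_3}+\dots+\sqrt{z_d}
\]
has no contacts, because $u(\bm z+t\bm g)=u(\bm z)+t^2$ for the tangent vector $\bm g=(1,-2z_1,0,\dots,0)$. Yet for $d\ge3$ this player does mix. On the $(d-2)$-dimensional flat given by $z_1=1$ and $z_2+\frac12\sum_{j\ge3}z_j=\frac d2$, her utility has a unique maximum at $\one$. If her $d-1$ actions yield the vertices of a small simplex around $\one$ in this flat, she must use all of them, and this persists under small perturbations.

Piecewise linear utilities give flexible players, even when they are convex like $\max\{z_1,z_2\}$. Flexibility can also come from a kink alone. For $d=2$, the function $\min\{z_1^2+2z_2^2,\,2z_1^2+z_2^2\}$ is quasiconcave on no ball, but $(t\one,\bm w)$ is a contact whenever $t>0$ and $\frac13<w_1<\frac23$.
\end{example}

\section{Nash Equilibria in Generic MONFGs}
We now show that rigid players have small supports in generic games. We first bound the dimension of a single player's set of best responses, and then add these bounds over the players.

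\subsection{The Dimension of the Set of Best Responses}
For an admissible $u$, let $W_k(u)$ be the set of tuples $(\bm v_1,\dots,\bm v_k,\lambda)$ such that each $\bm v_a$ lies in $D$, $\lambda$ is a probability vector with $k$ positive entries, and $\sum_a\lambda_a\bm v_a$ maximises $u$ on the convex hull of the $\bm v_a$.

The next lemma adapts a device of Kohlberg and Mertens \cite{km}, who add a player's strategy to her payoffs. We add its quadratic score \cite{brier} instead, which removes any need for linearity, concavity or smoothness.

\begin{lemma}\label{lem:score}
For every admissible $u$ and every $k$, we have $\dim W_k(u)\le dk$.
\end{lemma}
\begin{proof}
By (S2), it suffices to show that the map
\[
(\bm v_1,\dots,\bm v_k,\lambda)\longmapsto\big(\bm v_a+(2\lambda_a-\lambda\cdot\lambda)\one\big)_{a=1}^k\in\R^{dk}
\]
is injective on $W_k(u)$. Suppose that $(\bm v,\lambda)$ and $(\bm v',\lambda')$ have the same image. Averaging the $k$ equations with weights $\lambda_a$ gives
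\[
\sum_a\lambda_a\bm v'_a=\sum_a\lambda_a\bm v_a+\Big(\sum_a(\lambda_a-\lambda'_a)^2\Big)\one .
\]
If $\lambda\ne\lambda'$, then optimality of $\lambda'$ and monotonicity yield
\[
u\Big(\sum_a\lambda'_a\bm v'_a\Big)\ge u\Big(\sum_a\lambda_a\bm v'_a\Big)>u\Big(\sum_a\lambda_a\bm v_a\Big).
\]
Exchanging the two tuples gives the opposite strict inequality. Hence $\lambda=\lambda'$, and then $\bm v=\bm v'$.
\end{proof}

\begin{lemma}\label{lem:deficit}
For every admissible $u$, we have $\dim C(u)\le d$. If $\dim C(u)<d$, then $\dim W_k(u)<dk$ for all $k\ge d$.
\end{lemma}
\begin{proof}
Let $W_{k,f}$ be the part of $W_k(u)$ where the affine hull of the $\bm v_a$ has dimension $f$. Let $C_f$ be the set of pairs $(\bm z,L)$ where $L$ is an $f$-dimensional linear subspace, encoded by its orthogonal projection matrix, and $\bm z$ is a local maximum of $u$ on $\bm z+L$. By monotonicity, $\one\notin L$. Thus $C_d$ is empty and $C_{d-1}$ is in semialgebraic bijection with $C(u)$.

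Since $\lambda$ is positive, $\bm z=\sum_a\lambda_a\bm v_a$ lies in the relative interior of the convex hull. Recording $\bm z$ and the direction space of the affine hull therefore defines a map $W_{k,f}\to C_f$. A point of a fibre is determined by $\lambda$ and by $\bm v_1,\dots,\bm v_{k-1}\in\bm z+L$. Hence
\begin{equation}\label{eq:fibre}
\dim W_{k,f}\le\dim C_f+(k-1)(f+1).
\end{equation}
For $k=f+1$, this map is onto and its fibres have dimension $f(f+1)$. Indeed, we may take any $\lambda$ near the uniform vector and any sufficiently short basis $\bm v_1-\bm z,\dots,\bm v_f-\bm z$ of $L$. Lemma~\ref{lem:score} and (S2) now give $\dim C_f\le(d-f)(f+1)$. For $f=d-1$ this is the first claim. Substituting into \eqref{eq:fibre} gives
\[
\dim W_{k,f}\le dk-(d-f-1)(k-f-1),
\]
which is below $dk$ when $f\le d-2$ and $k\ge d$. For $f=d-1$, inequality \eqref{eq:fibre} reads $\dim W_{k,d-1}\le\dim C(u)+d(k-1)$, which is below $dk$ by assumption.
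\end{proof}

\subsection{Finiteness and Small Supports}
Fix nonempty sets $T_i\subseteq A_i$, and put $k_i=|T_i|$ and $\ell=\sum_id_ik_i$. For a game $G$ and a profile $s$ with supports $T=(T_1,\dots,T_n)$, collect the effective payoffs of the supported actions in
\[
\bm v(G,s)=\big(\bm q_i(a,s_{-i})\big)_{1\le i\le n,\ a\in T_i}\in\R^\ell .
\]

\begin{lemma}\label{lem:count}
Let $X$ be a semialgebraic set of pairs $(s,\bm v)$, where $s$ has supports $T$ and $\bm v\in\R^\ell$. Then $Y=\{(G,s):(s,\bm v(G,s))\in X\}$ has dimension at most $M+\dim X-\ell$.
\end{lemma}
\begin{proof}
Fix $(s,\bm v)\in X$. The condition $\bm v(G,s)=\bm v$ consists of $\ell$ linear equations on the $\sum_id_i|\mathcal A|$ effective payoff coordinates. They are independent, since they involve disjoint sets of coordinates. A level set of $u_i$ meets each line parallel to $\one$ at most once, so it has dimension at most $d-1$. The games with given effective payoffs thus form a set of dimension at most $\sum_i(d-d_i)|\mathcal A|$. Each fibre of $Y\to X$ therefore has dimension at most $M-\ell$, and (S2) applies.
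\end{proof}

\begin{theorem}\label{th:generic}
Consider any setting. A generic game has the following properties.
\begin{enumerate}
\item[(a)] It has finitely many Nash equilibria, possibly none.
\item[(b)] In every equilibrium, each rigid player uses at most $d-1$ actions.
\item[(c)] If at most one player is flexible, then in every equilibrium each player uses at most $K=d+(n-1)(d-2)$ actions.
\end{enumerate}
\end{theorem}
\begin{proof}
There are finitely many support profiles, so we may fix $T$. Let $X$ be the set of pairs $(s,\bm v)$ such that, for each $i$, player $i$'s vectors and probabilities form a point of $W_{k_i}(\hat u_i)$. The corresponding set $Y$ contains every pair of a game and an equilibrium with supports $T$.

(a) Lemma~\ref{lem:score} gives $\dim X\le\ell$, so $\dim Y\le M$ by Lemma~\ref{lem:count}. An infinite semialgebraic set has positive dimension. By (S2), the games with an infinite fibre in $Y$ form a set of dimension below $M$.

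(b) If a rigid player has $k_i\ge d$, then Lemma~\ref{lem:deficit} gives $\dim X<\ell$. Both $Y$ and its projection to the space of games then have dimension below $M$.

(c) By (b), it remains to exclude supports where the flexible player $i$ has $k_i>K$ and all others have $k_j\le d-1$. In an equilibrium, the $k_i$ vectors of player $i$ lie in a hyperplane of $\R^{d_i}$, because $\hat u_i$ has no local maximum. Such tuples form a set of dimension at most $d_i+k_i(d_i-1)$. This condition does not involve $s_i$, so it still holds when $s_i$ is replaced by the uniform distribution on $T_i$. Let $X'$ consist of the pairs $(s,\bm v)$ in which $s_i$ is uniform on $T_i$ and player $i$'s vectors lie in a hyperplane. Then
\[
\dim X'\le(n-1)(d-2)+\ell-k_i+d_i<\ell ,
\]
and Lemma~\ref{lem:count} shows that the games in question form a set of dimension below $M$.
\end{proof}

Example~\ref{ex:rigid} shows that the bound in (b) is attained on an open set of games. In particular, settings with only rigid players can have mixed equilibria that survive perturbation and that no search over pure profiles will find.

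\section{Equilibria Shared Between Optimisation Criteria}
A pure equilibrium under SER is an equilibrium in every blended setting \cite[Corollary~14]{ropke}. We show here that, for utilities without affine pieces, a generic game has no other equilibria with this property.

\begin{theorem}\label{th:shared}
Suppose that the $u_i$ are admissible and that none is affine on an open ball. In a generic game, a profile that is an equilibrium both when all players use SER and when all use ESR is pure.
\end{theorem}
\begin{proof}
On the open set where $u_i$ is $C^1$, the level sets of $u_i$ and of $\nabla u_i$ have dimension below $d$. We may therefore restrict attention to games in which each $u_i$ is $C^1$ near every payoff vector of player $i$, and these vectors have pairwise different utilities and pairwise different gradients.

Fix supports $T$ with two distinct actions $a,a'\in T_i$. Take $X$ as in the proof of Theorem~\ref{th:generic}, with all players using SER, so that $\dim X\le\ell$. For fixed $(s,\bm v)\in X$, the games with $\bm v(G,s)=\bm v$ lie in an affine space $\mathcal L$ of dimension $M-\ell$. If $s$ is an ESR equilibrium of such a game $G$, then
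\[
F(G):=\sum_{c}s_{-i}(c)\big[u_i(\bm p_i(a,c))-u_i(\bm p_i(a',c))\big]=0,
\]
where $c$ ranges over the action profiles of the other players. As the utilities are pairwise different, at least two profiles $c,c'$ have positive probability. Add $t\bm h/s_{-i}(c)$ to $\bm p_i(a,c)$ and subtract $t\bm h/s_{-i}(c')$ from $\bm p_i(a,c')$. This keeps the game in $\mathcal L$ and changes $F$ at rate
\[
\bm h\cdot\big[\nabla u_i(\bm p_i(a,c))-\nabla u_i(\bm p_i(a,c'))\big],
\]
which is nonzero for a suitable $\bm h$. Hence these games have empty interior in $\mathcal L$, and so they form a set of dimension below $M-\ell$. By (S2), the games with a shared equilibrium with supports $T$ form a set of dimension below $M$.
\end{proof}

If the utilities are also quasiconvex, the algorithm of R\"opke et al.\ \cite{ropke} therefore finds, in a generic game, every profile that is an equilibrium in all blended settings.

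\section{Hardness With Two Flexible Players}
In this section we show that two flexible players suffice for robust hardness. The main obstacle is that a reduction must produce equilibria that survive every small perturbation, although the utilities may be quasiconcave nowhere. We begin with an existence result that overcomes this.

\subsection{A Local Existence Guarantee}
The first lemma provides coordinates on the set of contacts. In some directions we may prescribe the slope of the hyperplane, and in the remaining directions we may prescribe the position of the contact point.

\begin{lemma}\label{lem:chart}
Let $u$ be admissible with $\dim C(u)=d$. There exist $\bm z^0\in D$ and a basis $\bm e_1,\dots,\bm e_d$, all with algebraic coordinates, numbers $0\le r<d$ and $\rho>0$, and continuous maps $\nu:\Omega\to\R^r$ and $\bm w:\Omega\to\R^d$ on a neighbourhood $\Omega$ of $0$ in $\R^r\times\R^{d-r}$, with $\nu(0)=0$, such that the following holds. For $(\eta,\pi)\in\Omega$, put $\bm w=\bm w(\eta,\pi)$ and
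\[
\bm z=\bm z(\eta,\pi)=\bm z^0+\sum_{j\le r}\nu_j(\eta,\pi)\bm e_j+\sum_{j>r}\pi_j\bm e_j .
\]
Then:
\begin{enumerate}
\item[(i)] $\bm w\cdot\bm e_j=\eta_j$ for $j\le r$;
\item[(ii)] every $\bm z'$ with $\|\bm z'-\bm z\|\le\rho$ lies in $D$, and satisfies $u(\bm z')\le u(\bm z)$ if $\bm w\cdot\bm z'\le\bm w\cdot\bm z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every contact satisfies (ii) for some rational $\rho>0$. Indeed, a nearby point $\bm z'$ below the hyperplane is at most the nearby point $\bm z'+(\bm w\cdot(\bm z-\bm z'))\one$ on it. A $d$-dimensional manifold is not a countable union of semialgebraic sets of lower dimension. Hence, for a single rational $\rho$, the contacts satisfying (ii) contain a $d$-dimensional $C^1$ manifold $\Sigma$ as in (S3).

Let $d-r$ be the largest rank of $(\bm z,\bm w)\mapsto\bm z$ on $\Sigma$, and restrict to the open subset where it is attained. At each point, let $P\subseteq\R^d$ be the image of the tangent space. By the constant rank theorem, the fibres are locally $r$-dimensional manifolds along which $P$ is constant. The set $\{\bm w\in P^\perp:\bm w\cdot\one=1\}$ has dimension below $r$, and is empty if $r=0$. So $\bm w\notin P^\perp$ at some point of $\Sigma$. This condition is open, so it holds at an algebraic point $(\bm z^0,\bm w^0)$. In particular, $r<d$.

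At this point, let $Q$ be the $r$-dimensional space of vectors $\bm\omega$ such that $(0,\bm\omega)$ is tangent to $\Sigma$. These satisfy $\bm\omega\cdot\one=0$, so $\bm w^0\notin Q$. With $H=(\bm w^0)^\perp$, both $P\cap H$ and $Q^\perp\cap H$ thus have dimension $d-1-r$. Choose a common complement $E$ of these two subspaces in $H$. This is an open condition, so $E$ may be given an algebraic basis $\bm e_1,\dots,\bm e_r$. Extend it to an algebraic basis of $\R^d$.

Map $(\bm z,\bm w)\in\Sigma$ to $(\eta,\pi)$, where $\eta_j=\bm w\cdot\bm e_j$ for $j\le r$, and $\pi_j$ is the $\bm e_j$-coordinate of $\bm z-\bm z^0$ for $j>r$. This sends $(\bm z^0,\bm w^0)$ to $0$. Suppose that its differential there annihilates a tangent vector $(\bm x,\bm\omega)$. Then $\bm x\in E\cap P=\{0\}$, so $\bm\omega\in Q$. Now $\bm\omega$ is orthogonal to $E$ and to $Q^\perp\cap H$, hence to $H$. It is therefore a multiple of $\bm w^0$, and so it is zero. The inverse function theorem gives a continuous local inverse, which defines $\nu$ and $\bm w$.
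\end{proof}

We next give each player a fixed menu of \emph{offsets}, with which she can steer her own payoff to a contact point. The proof uses auxiliary prices in the manner of Arrow and Debreu \cite{arrow}.

\begin{lemma}\label{lem:local}
Let players 1 and 2 be flexible. There are algebraic points $\bm z_i\in D_i$, finite nonempty sets $O_i\subseteq\R^{d_i}$ of algebraic vectors, and $\gamma_0>0$ with the following properties. All points within $\gamma_0$ of $\bm z_i+O_i$ lie in $D_i$. Moreover, consider a finite game between these two players with action sets $B_i\times O_i$, in which player $i$'s effective payoff is within $\gamma_0$ of $\bm z_i+\bm o$ whenever she plays $(a,\bm o)$. Every such game has a Nash equilibrium.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:deficit}, we can apply Lemma~\ref{lem:chart} to each $\hat u_i$. We omit the index $i$ from the resulting objects. Let $\bm z_i=\bm z^0$, and let $O_i$ consist of the $2^r$ vectors $\sum_{j\le r}\pm\delta\bm e_j$, with $\delta>0$ rational and so small that their norms are below $\rho/4$. Choose $\tau>0$ such that the cube $[-\tau,\tau]^{d_i}$ lies in $\Omega$ and all $|\nu_j|<\delta/2$ on it. Let $\Lambda$ bound the $\ell_1$-norm of $\bm w$ on this cube. Finally, choose $\gamma_0$ so that, for both players, $\gamma_0<\rho/4$ and $\Lambda\gamma_0<\tau\delta$, and vectors of norm at most $\gamma_0$ have all $\bm e_j$-coordinates below $\min\{\tau,\delta/2\}$ in absolute value.

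For a profile $s$, write $\bm q_i(s)-\bm z_i=\sum_jy_j\bm e_j$ and $\pi=(y_j)_{j>r}$. Then $|\pi_j|<\tau$. Give each of the two players an auxiliary variable $\eta\in[-\tau,\tau]^r$. Consider the correspondence that, for each player, replaces
\begin{itemize}
\item $s_i$ by any $s_i'$ that maximises $\bm w(\eta,\pi)\cdot\bm q_i(s'_i,s_{-i})$, and
\item $\eta$ by any $\eta'\in[-\tau,\tau]^r$ that minimises $\sum_{j\le r}\eta'_j\,(y_j-\nu_j(\eta,\pi))$.
\end{itemize}
Both objectives are jointly continuous and linear in the new variable. Kakutani's theorem gives a fixed point.

Suppose that $y_j>\nu_j$ at this fixed point, for some $j\le r$. Then $\eta_j=-\tau$. By (i), changing the term $+\delta\bm e_j$ of an offset to $-\delta\bm e_j$ increases $\bm w\cdot\bm q_i$ by at least $2\tau\delta-2\Lambda\gamma_0>0$. So $s_i$ only uses offsets with the term $-\delta\bm e_j$. This gives $y_j<-\delta/2<\nu_j$, a contradiction. The case $y_j<\nu_j$ is symmetric.

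Hence $\bm q_i(s)=\bm z(\eta,\pi)$. Every deviation of player $i$ yields a vector within $\rho$ of this point whose inner product with $\bm w$ is no larger. By (ii), no deviation is profitable.
\end{proof}

\subsection{The Reductions}
We describe games by their effective payoffs, and call a game \emph{$\sigma$-close} to a description if its effective payoffs are within $\sigma$ of the described ones. Two observations connect this to robust hardness.

First, from our descriptions one can compute in polynomial time a rational game all of whose $c\sigma$-perturbations are $\sigma$-close, for a constant $c>0$. For an SER player, the described payoffs will be rational combinations of fixed algebraic vectors, and we round them. For an ESR player, use (S1) to fix a closed cube in $D$, with rational centre $\bm z$ and rational radius $2\rho$, on which $u_i$ is Lipschitz. The function $t\mapsto u_i(\bm z+t\one)$ is strictly increasing on $[-\rho,\rho]$. We shrink $D_i$ to the interior of its range and approximate each prescribed value by bisection. The Lipschitz bound controls the effect of a perturbation.

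Second, say that action $a$ \emph{beats} $a'$ by $t$ against $s_{-i}$ if $\bm q_i(a,s_{-i})-\bm q_i(a',s_{-i})\ge t\one$ in the description. Monotonicity gives the following principle.
\begin{description}
\item[(D)] If $a$ beats $a'$ by more than $2\sigma$, then in every $\sigma$-close game, moving probability from $a'$ to $a$ strictly increases player $i$'s utility against $s_{-i}$.
\end{description}

The quasiconcave case now follows directly from known results.

\begin{lemma}\label{lem:ppad}
If every SER player has a quasiconcave utility, then every game has a Nash equilibrium, and finding one is robustly PPAD-hard.
\end{lemma}
\begin{proof}
Each $\hat u_i(\bm q_i(s))$ is continuous in $s$ and quasiconcave in $s_i$, so an equilibrium exists \cite{debreu}; see also \cite[Theorem~2]{ropke}. Given $m\times m$ payoff matrices $R_1,R_2$ with entries in $[0,1]$, it is PPAD-hard to find a profile at which neither player can gain more than $1/m$ \cite{cdt}. Give players $i=1,2$ the effective payoffs $\bm z_i+\gamma R_i\one$, for fixed rational $\bm z_i\in D_i$ and small rational $\gamma>0$. Give all other players one action, and let $\sigma=\gamma/(4m)$. By (D), an equilibrium of a $\sigma$-close game only uses actions that are within $1/(2m)$ of optimal in $(R_1,R_2)$. It therefore solves the given instance, even if each strategy is known only up to $\ell_1$-error $1/(4m)$.
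\end{proof}

Our main reduction needs a familiar property of generalised matching pennies.

\begin{lemma}\label{lem:pennies}
Let $X,Y$ be probability vectors of length $k$, and let $0\le\beta<1/k$. Suppose that $X_j>0$ implies $Y_j\ge\max Y-\beta$, and that $Y_j>0$ implies $X_j\le\min X+\beta$. Then all entries of $X$ and $Y$ are within $\beta$ of $1/k$.
\end{lemma}
\begin{proof}
If $X_j$ is maximal, then $Y_j\ge1/k-\beta>0$, so $\max X\le\min X+\beta$. All entries of $X$ are then positive, so $\min Y\ge\max Y-\beta$.
\end{proof}

\begin{theorem}\label{th:np}
Consider a setting with at least two flexible players in which some SER player's utility is not quasiconcave. Deciding whether a game has a Nash equilibrium is robustly NP-hard.
\end{theorem}
\begin{proof}
Number the players so that 1 and 2 are flexible and some SER player $h\in\{1,3\}$ has a utility that is not quasiconcave. All players other than $1$, $2$ and $h$ get a single action.

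\emph{Constants.} Take $\bm z_i$, $O_i$ and $\gamma_0$ from Lemma~\ref{lem:local}. Lemma~\ref{lem:valley} gives a point $\bm z^*$ and arbitrarily short vectors $\bm g$ with $u_h(\bm z^*\pm\bm g)>u_h(\bm z^*)$. Put $\bm z^*_h=\bm z^*$, and $\bm z^*_i=\bm z_i$ for $i\in\{1,2\}\setminus\{h\}$. Choose a rational $0<\gamma\le\gamma_0/2$ such that the closed ball of radius $5\gamma$ around each $\bm z_i^*$ lies in $D_i$. Then choose $\bm g$ with $\|\bm g\|<\gamma/8$. These conditions are open, so we may take $\bm z^*$ and $\bm g$ rational.

\emph{The game.} Take a 3-SAT formula with $k\ge2$ clauses, and let $V$ be its set of $3k$ literal occurrences. Two occurrences \emph{clash} if they are distinct and in the same clause, or if they are complementary literals. Let $\chi(a,a')\in\{0,1\}$ indicate a clash, and let $I(a,a')\in\{0,1\}$ indicate membership of the same clause. Put
\[
R_1=I-\frac1k-\frac{\chi}{4k},\qquad R_2=\frac1k-I-\frac{\chi}{4k},
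\]
so that $-1\le R_i\le1-1/k$. Let $\theta=1/(300k^3)$, $\varepsilon=c\theta$ and $\sigma=\gamma\varepsilon/2$. The rational constant $0<c\le1/4$ is chosen so small that, for all $k$,
\begin{equation}\label{eq:valley}
u_h(\bm z^*\pm\bm g-\sigma\one)>u_h(\bm z^*+2\sigma\one).
\end{equation}
Player $i\in\{1,2\}$ chooses either an occurrence or a \emph{sign} $\pm1$, together with an offset $\bm o\in O_i$. If $h=3$, that player chooses only a sign. Write $\xi$ for the sign of player $h$ and $\zeta$ for the sign of player 2. Set
\[
\bm t_h=\xi\bm g+\gamma\xi\zeta\one,\qquad\bm t_2=-\gamma\xi\zeta\one,\qquad\text{and}\quad\bm t_1=0\ \text{ if }h=3 .
\]
Note that $\|\bm t_i\|\le2\gamma$. The effective payoff of player $i\in\{1,2\}$ depends on the choice of the other of these two players as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Own action&Other plays $a'\in V$&Other plays a sign\\
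\midrule
$(a,\bm o)$ with $a\in V$&$\bm z_i+\bm o+\gamma R_i(a,a')\one$&$\bm z_i^*-4\gamma\one$\\
$(\pm1,\bm o)$&$\bm z_i+\bm o-\gamma\theta\one$&$\bm z_i^*+\bm t_i$\\
\bottomrule
\end{tabular}
\end{center}
If $h=3$, that player always receives $\bm z^*+\bm t_3$, where $\zeta$ is read as $+1$ when player 2 plays in $V$. The game has $M=\Theta(k^2)$ and $\sigma=\Theta(k^{-3})$.

Fix any $\sigma$-close game. We show that it has an equilibrium exactly when the formula is satisfiable. Whenever we compare two actions, they carry the same offset. The threshold in (D) is $2\sigma=\gamma\varepsilon$.

\emph{Step 1: a satisfying assignment gives an equilibrium.} Let $B$ contain one true occurrence from each clause, so that no two members of $B$ clash. Restrict players 1 and 2 to $B\times O_i$, and restrict player 3 to the sign $+1$ if $h=3$. Since $\gamma+\sigma\le\gamma_0$, Lemma~\ref{lem:local} gives an equilibrium $s$ of the restricted game. Let $X_j$ and $Y_j$ be the probabilities that players 1 and 2 assign to clause $j$. By (D) and Lemma~\ref{lem:pennies} with $\beta=\varepsilon$, these are all within $\varepsilon$ of $1/k$.

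Against $s$, each $a\in B$ thus has expected $R_i$-value at least $-\varepsilon$. It beats both signs by $\gamma(\theta-\varepsilon)>\gamma\varepsilon$. An occurrence outside $B$ clashes with the member of $B$ in its clause, and so that member beats it by $\gamma(1/k-\varepsilon)/(4k)>\gamma\varepsilon$. If $h=3$, then $+1$ beats $-1$ by $2\gamma-2\|\bm g\|>\gamma\varepsilon$. By (D), every strategy is at most as good as one in the restricted game. Hence $s$ is an equilibrium of the whole game.

\emph{Step 2: there is no equilibrium in which only signs are played.} Suppose that there is one, and let $\bar\xi,\bar\zeta$ be the mean signs. If $|\bar\zeta|>1/4$, then for player $h$ the sign of $\bar\zeta$ beats the other sign by $\gamma/4>2\sigma$. So $\bar\xi=\operatorname{sign}\bar\zeta$. Principle (D) for player 2 then gives $\bar\zeta=-\bar\xi$, a contradiction.

Thus $|\bar\zeta|\le1/4$ and player 2 uses both signs, which by (D) forces $|\bar\xi|\le\sigma/\gamma$. The expected payoff of player $h$ is then within $\sigma+|\bar\xi|(\|\bm g\|+\gamma/4)\le2\sigma$ of $\bm z^*$. A pure sign $\xi$ with $\xi\bar\zeta\ge0$ would give her at least $\bm z^*+\xi\bm g-\sigma\one$. By \eqref{eq:valley}, this deviation is profitable.

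\emph{Step 3: any other equilibrium gives a satisfying assignment.} Suppose that player $i\in\{1,2\}$ uses an occurrence $a$. Let $\mu$ be the probability that the other player plays in $V$. Let $\bar R_i(a)$ be the expectation of $R_i(a,\cdot)$ conditional on this event, taken to be $0$ if $\mu=0$. A sign beats $a$ by $\gamma[2(1-\mu)-\mu(\theta+\bar R_i(a))]$, so (D) gives
\[
\mu\,(\theta+\bar R_i(a))\ge2(1-\mu)-\varepsilon .
\]
Since $\theta+\bar R_i(a)\le1$, we get $\mu\ge1/2$. The same argument then applies to the other player. The displayed inequality and a comparison between occurrences now show that, for both players and every occurrence $a$ in use,
\begin{equation}\label{eq:used}
\bar R_i(a)\ge-\theta-2\varepsilon\qquad\text{and}\qquad\bar R_i(a)\ge\max_{a'\in V}\bar R_i(a')-2\varepsilon .
\end{equation}
Let $x,y$ be the two players' conditional distributions on $V$, and let $X,Y$ be the induced distributions on clauses. The functions $I$ and $\chi$ are symmetric and $R_1+R_2=-\chi/(2k)$. Averaging the first inequality in \eqref{eq:used} and adding over both players therefore gives
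\begin{equation}\label{eq:clash}
\sum_{a,a'}x(a)y(a')\chi(a,a')\le4k(\theta+2\varepsilon)\le\frac1{50k^2}.
\end{equation}
By the second inequality in \eqref{eq:used}, Lemma~\ref{lem:pennies} applies with $\beta=1/(4k)+2\varepsilon\le1/(2k)$. Each clause $j$ thus contains occurrences $a_j,a'_j$ with $x(a_j)\ge1/(6k)$ and $y(a'_j)\ge1/(6k)$. A clash between some $a_j$ and some $a'_l$ would contribute at least $1/(36k^2)$ to \eqref{eq:clash}, so there is none. Hence $a_j=a'_j$ for all $j$, and no two of these literals are complementary. Making them all true satisfies the formula.
\end{proof}

Intuitively, the two flexible players can stay away from the signs only by agreeing on a satisfying assignment. If they fail, play falls into a game of matching pennies that forces player $h$ into a mixture she dislikes. Two parts of this argument have consequences that need no complexity assumption.

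\begin{corollary}\label{co:open}
If some SER player's utility is not quasiconcave, a nonempty open set of games has no equilibrium. If two players are flexible, then for each $k\ge2$ there is a nonempty open set of games with $M=O(k^2)$ that have at least $3^k$ equilibria.
\end{corollary}
\begin{proof}
For the first claim, let that player and any other choose only signs. Step~2 applies, as it does not use flexibility. For the second, remove the signs, let only the two flexible players have a choice, and take a formula without negations. Step~1 gives a different equilibrium for each of the $3^k$ choices of $B$.
\end{proof}

\section{Algorithmic Implications}
Theorem~\ref{th:generic} suggests searching only over supports of size at most $K=d+(n-1)(d-2)$. Algorithm~\ref{alg} does so. Since a deviation under SER may itself need to be mixed, it tests deviations on sets of up to $d+1$ actions.

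\begin{algorithm}[h]
\caption{Listing the Nash equilibria of an MONFG}\label{alg}
\begin{algorithmic}[1]
\Require a rational game, in a setting with at most one flexible player
\State $\mathcal E\gets\emptyset$
\For{each support profile $T$ with $|T_i|\le K$ for all $i$}
\State $\Phi\gets$ ``$s$ is a profile with supports $T$''
\For{each player $i$ and each nonempty $B\subseteq A_i$ with $|B|\le d+1$}
\State $\Phi\gets\Phi\ \wedge$ ``no strategy on $B$ is better for $i$ than $s_i$ against $s_{-i}$''
\EndFor
\State add to $\mathcal E$ the solutions of $\Phi$ computed by (S5)
\EndFor
\State \Return $\mathcal E$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:algorithm}
Consider a setting with at most one flexible player. Algorithm~\ref{alg} runs in time polynomial in the bit length of the game and returns only Nash equilibria. There is a constant $c$ such that, for every rational game and all $\sigma$ and $b$, it returns all Nash equilibria of a random $(\sigma,b)$-perturbation with probability at least $1-2^{M^c-b}$.
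\end{theorem}
\begin{proof}
By Carath\'eodory's theorem, any effective payoff that a player can reach against $s_{-i}$ can be reached with at most $d+1$ actions. So $\Phi$ describes exactly the equilibria with supports $T$. Each condition in line~5 is a first-order formula in at most $nK$ probabilities and boundedly many payoff coordinates. There are finitely many such formulas up to renaming variables, so their quantifiers can be eliminated in advance. After the payoffs are substituted, $\Phi$ has polynomial length, bounded degree and at most $nK$ variables. There are polynomially many choices of $T$, and (S5) gives the running time.

Let $Z$ be the set of games that have infinitely many equilibria, or an equilibrium with a support larger than $K$. Outside $Z$, the output is complete. By Theorem~\ref{th:generic}, $Z$ has empty interior.

It remains to bound the degree of a hypersurface containing $Z$. The statement ``$s$ is an equilibrium of $G$'' has an existential formula of bounded degree and length polynomial in $M$. To write it, introduce variables for the effective payoffs and their expectations. For each $i$ and $B$, use the fixed quantifier-free formula saying that one point is at least as good as every point in the convex hull of $d+1$ others. By compactness of the strategy space, there are infinitely many equilibria exactly when, for every $\varepsilon>0$, two distinct ones are within $\varepsilon$ of each other. So $Z$ has a formula of polynomial length with boundedly many quantifier blocks.

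By (S4), $Z$ has a quantifier-free description in which the product $\Psi$ of the nonzero polynomials has degree at most $2^{M^c}$. Where $\Psi\ne0$, membership of $Z$ is locally constant. Since $Z$ has empty interior, $\Psi$ vanishes on $Z$. Each coordinate of the perturbed game is uniform on more than $2^b$ values. By the Schwartz--Zippel lemma \cite{schwartz}, $\Psi$ vanishes at this game with probability at most $2^{-b}\deg\Psi$.
\end{proof}

Taking $b=M^c+M$ makes the failure probability at most $2^{-M}$, however small $\sigma$ is. We can now assemble our main result.

\begin{theorem}[Trichotomy]\label{th:main}
Fix $n\ge2$ players, $d\ge2$ objectives, an open convex payoff domain and, for each player, a continuous monotone semialgebraic utility function and a criterion, ESR or SER. Exactly one of the following cases applies.
\begin{enumerate}
\item At most one player is flexible. Then all Nash equilibria of a random $(\sigma,b)$-perturbation of any rational game can be listed in polynomial time, with probability at least $1-2^{M^c-b}$. Some nonempty open set of games has no equilibrium.
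\item Every SER player has a quasiconcave utility. Then every game has a Nash equilibrium, and finding one is robustly PPAD-hard.
\item At least two players are flexible and some SER player's utility is not quasiconcave. Then deciding whether a Nash equilibrium exists is robustly NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:flexible}, all players are flexible in case~2. The cases are therefore exclusive and exhaustive, and in case~1 some SER utility is not quasiconcave. Apply Theorem~\ref{th:algorithm} and Corollary~\ref{co:open} in case~1, Lemma~\ref{lem:ppad} in case~2, and Theorem~\ref{th:np} in case~3.
\end{proof}

Unless NP or PPAD admits randomised polynomial-time algorithms, case~1 thus consists of exactly those settings in which one can efficiently find an equilibrium of a randomly perturbed game or report that there is none. Under the same assumption, no setting offers both guaranteed existence and efficient computation on perturbed games. The same boundary governs the number of equilibria unconditionally. By Theorem~\ref{th:generic}, (S5) and Corollary~\ref{co:open}, this number is polynomially bounded for generic games if and only if at most one player is flexible.

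\begin{example}
The shared gym of R\"opke et al.\ \cite{ropke} has an amateur with utility $z_1^2+z_2$ under ESR and an athlete with utility $z_1z_2$ under SER. On the positive quadrant, games between these two players fall under case~2. If the amateur switches to SER, she becomes rigid, and we are in case~1. If a third resident who uses ESR then joins them, we are in case~3.
\end{example}

\section{Related Work}
Games with vectorial payoffs go back to Blackwell \cite{blackwell} and to Shapley and Rigby \cite{shapley}. R\u{a}dulescu et al.\ \cite{radulescu} analysed their equilibria under both criteria. Our starting point is the work of R\"opke et al.\ \cite{ropke}. Their Lemma~5 shows that a strictly quasiconvex player mixes only between actions with equal expected payoff vectors, which corresponds to the case $f=0$ in Lemma~\ref{lem:deficit}. Later work relates MONFGs to continuous games and applies fictitious play, without a general convergence guarantee \cite{bridging}.

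The closest results concern players who do not maximise expected utility. Crawford \cite{crawford} showed that such players may have no equilibrium. Fiat and Papadimitriou \cite{fiat} showed that, for a class of risk-averse valuations, almost all games have no properly mixed equilibrium. Brautbar et al.\ \cite{brautbar} obtained a similar result for two mean-variance players. The idea that an aversion to mixing overdetermines the equilibrium conditions comes from these works. Theorem~\ref{th:generic} also covers players who do mix in generic games, and Theorem~\ref{th:main} identifies exactly where tractability ends. Gatti et al.\ \cite{gatti} use genericity in a related way for strong Nash equilibria. For scalar games, generic finiteness is classical \cite{harsanyi}, the semialgebraic approach to genericity follows Blume and Zame \cite{blume}, and searching small supports first is a standard heuristic \cite{porter}.

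Chen et al.\ \cite{cdt} proved the hardness of perturbed bimatrix games, and Boodaghians et al.\ \cite{boodaghians} extended it to noise of constant size. Lemma~\ref{lem:ppad} is a direct transfer of the former result. Worst-case NP-hardness of existence for nonlinear valuations is studied by Fiat and Papadimitriou \cite{fiat} and by Mavronicolas and Monien \cite{mm}. The latter attach a game without equilibria to a satisfiability game in the style of Conitzer and Sandholm \cite{conitzer}, and we follow that architecture. For mean-variance players, the mixed equilibria on which such reductions rely occur only in degenerate games. The new feature of Theorem~\ref{th:np} is that its equilibria persist under perturbation for any two flexible players, by Lemmas~\ref{lem:chart} and~\ref{lem:local}.

\section{Conclusion and Future Work}
We classified the complexity of Nash equilibria in perturbed MONFGs, for fixed numbers of players and objectives, continuous monotone semialgebraic utilities, and any blend of criteria. With at most one flexible player, generic equilibria have bounded supports and can all be listed efficiently. With two, the problem is robustly PPAD-hard or robustly NP-hard. We also showed that, for utilities without affine pieces, the equilibria that a generic game shares between ESR and SER are pure.

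Several questions remain. Algorithm~\ref{alg} never reports a false equilibrium, but it does not certify that its list is complete. We do not know whether an algorithm that is always correct can run in expected polynomial time in case~1. Our results concern exact equilibria, and a classification for approximate equilibria would have to relate the accuracy to the size of the noise. The exponent in the running time grows with the number of objectives, and it is open whether this is necessary. Finally, we perturb the payoffs of different players independently. Team rewards and zero-sum payoffs tie them together and call for a separate analysis.

\end{document}
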